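\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{openproblem}{Open Problem}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Dinf}{D_{\mathrm{inf}}}

\begin{document}

\title{A Quantum Bandit Needs No Memory or Unbounded Memory:\\ An Exact Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much quantum memory an optimal learner needs when the arms of a bandit emit unknown states and the reward is a known concave functional of the state. With a quantum register of dimension $m$, the optimal number of pulls of a suboptimal arm is $(1+o(1))\ln T/C_m$, where $C_m$ is the memory-$m$ Stein exponent of the arm against its confusing set. We prove a dichotomy for every full-rank state $\rho$ and every compact convex set of alternatives containing a full-rank state: either $C_1=C_\infty$, or $C_m<C_\infty$ for every finite $m$. Thus whenever quantum memory helps at all, no finite amount is optimal, even if the register stays coherent forever and classical memory is free. One convex program on a single copy decides between the two cases. If $\omega$ is its optimizer, memory is useless exactly when the orbit $\omega^{-(1+it)/2}\rho\,\omega^{-(1-it)/2}$ lies in the confusing set. For strictly concave rewards, such as informationally complete log-likelihoods, every full-rank arm that fails to commute with $\omega$ needs unbounded memory. For one alternative, the theorem says that bounded memory never attains the exponent of quantum Stein's lemma for non-commuting full-rank states. The proof extracts an exact torus symmetry from any sequence of asymptotically optimal bounded-memory tests.
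\end{abstract}

\section{Introduction}\label{sec:intro}

Keeping a quantum state is far harder than keeping a measurement outcome. A learner that receives quantum data one copy at a time therefore faces a concrete question: \emph{how large a quantum register is needed to learn at the best possible rate?}

We study it in the states-as-arms bandit of Ng \cite{Ng26}. A pull of arm $k$ delivers a copy of an unknown state $\rho_k$ and is worth $r(\rho_k)$. For $r(\rho)=\Tr\rho F$, Ng proved that measuring $F$ is optimal among single-copy policies, and bounded the possible gain from quantum memory by an Umegaki relative entropy. That paper leaves open the value of memory, the role of finite block sizes, and the nonlinear rewards, such as likelihoods, that motivate the model. We treat every continuous concave $r$ and every register size.

One might expect a graded answer, in which some instances need no register, some need a few qubits, and some need more. Our main result is that, for full-rank arms, the intermediate cases do not exist. Either a memoryless policy is optimal, or every bounded-memory policy loses a constant factor.

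Three things make this delicate. The optimum with unlimited memory is given by a regularized expression \cite{BBH21,Lami25} and can lie below every pairwise relative entropy \cite{BBH21,MSW22}, so no single alternative certifies a loss. A register need never be emptied, so the problem does not reduce to block measurements. Finally, a fixed register could conceivably approach the optimum through longer and longer protocols. We handle all three by giving the learner the purifications of its copies. This does not raise the optimal exponent, so a nearly optimal test must leave almost no evidence in the purifying systems. For a bounded register this forces a local symmetry of those systems, and the symmetry turns out to be a torus of normal matrices. Measuring in its eigenbasis, one copy at a time, is then already optimal.

\emph{Contributions.}
(i)~\textbf{The dichotomy (Theorem~\ref{thm:main}, Section~\ref{sec:rigid}).} If any finite register attains the optimal exponent against a convex set, then no register is needed. This is the main result.
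(ii)~\textbf{A one-copy criterion (Theorem~\ref{thm:main}).} The memoryless case occurs if and only if an explicit orbit stays in the confusing set. The least-favorable state of \cite{Ng26} is the barycenter of this orbit.
(iii)~\textbf{Exact regret at every memory size (Theorem~\ref{thm:regret}).} For each $m\le\infty$ we prove a bound of Lai--Robbins type \cite{LR85,BK96}, and give one policy that attains it at all nondegenerate instances. The dichotomy therefore transfers to regret (Corollary~\ref{cor:bandit}).
(iv)~\textbf{Curvature decides (Section~\ref{sec:ex}).} Affine rewards fall on the memoryless side. For strictly concave rewards only commuting arms do.

The dichotomy assumes a full-rank arm, and its proof gives no explicit lower bound on $C_\infty-C_m$ (Open Problem~\ref{op}).

\emph{Related work.} Measured relative entropies govern single-copy testing against convex sets \cite{BHLP20,BBH21,SPJ26}. The power of a fixed register carried between rounds is raised, for a finer performance measure, in \cite{Price26}. Memory lower bounds such as \cite{CCHL21} concern growth with the dimension, which is fixed here. Closest to (ii) is the work of Beigi, Rubboli and Tomamichel \cite{BRT25}. They use a modular orbit and the integral formula of \cite{SBT17} to decide when a regularized exponent equals its Umegaki \emph{upper} bound; see \cite{XF26} for a related criterion for channels. Our criterion applies their method to the measured \emph{lower} bound. For (i) we use the random purification channel \cite{TWZ25,GML25} and the link between sequential protocols and matrix product states \cite{SSVCW05}. That global symmetries of a matrix product state act locally is familiar in the exact, translation-invariant case \cite{PWSVC08}. Our states are random and inhomogeneous, and their symmetry holds only up to a relative entropy $o(n)$, so a different argument is required.

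\section{Model and preliminaries}\label{sec:model}

Let $\mathcal H=\mathbb C^d$, let $\D$ be its set of states, and let $r:\D\to\mathbb R$ be known, continuous and concave, with maximum $r_{\max}$. An \emph{instance} is a tuple $(\rho_1,\dots,\rho_K)$ whose means $\mu_k=r(\rho_k)$ have a unique maximizer $k^\star$. Write $\mu^\star=\mu_{k^\star}$ and $\Delta_k=\mu^\star-\mu_k$, and call the instance \emph{nondegenerate} if $\mu^\star<r_{\max}$. The regret is $R(T)=\sum_k\Delta_k\E N_k(T)$, where $N_k(T)$ counts the pulls of arm $k$.

\emph{Policies.} A policy in $\Pi_m$ keeps an unlimited classical record and a quantum register $\mathbb C^m$. In each round the record determines an arm and a finite-outcome instrument from $\mathbb C^m\otimes\mathcal H$ to $\mathbb C^m$. The instrument acts on the register and the new copy, and its outcome joins the record. Coin tosses count as outcomes, and ancillas within a round are free. Thus $\Pi_1$ is the single-copy class, and $m=d^{n-1}$ permits every joint measurement of $n$ copies. In $\Pi_\infty$ the register is unrestricted. \emph{Consistency} means $R(T)=o(T^a)$ for all $a>0$ and all instances.

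\emph{Experiments and exponents.} An \emph{experiment with memory $m$} processes a fixed number $n$ of copies of one state $\sigma$ in the same way, and produces a record with law $P_\sigma$. A \emph{test} is an experiment together with an acceptance event. Given a state $\rho$ and a compact set $\Lambda\subseteq\D$, define the \emph{rate function} of an experiment and the optimal exponent by
\[
I(\sigma)=\tfrac1n\KL(P_\rho\|P_\sigma),\qquad
C_m(\rho,\Lambda)=\sup\,\min_{\sigma\in\Lambda}I(\sigma).
\]
The supremum runs over all $n$ and all experiments with memory $m$. By data processing,
\[
C_1\le C_2\le\dots\le\sup_{m<\infty}C_m=C_\infty\le\Dinf,
\]
where $\Dinf=\min_{\sigma\in\Lambda}D(\rho\|\sigma)$ and $D$ is the Umegaki relative entropy. The next two lemmas need no convexity. The first identifies $C_m$ as a Stein exponent.

\begin{lemma}[Tests]\label{lem:test}
If $0<c<C_m$, there are tests with memory $m$ on $n\to\infty$ copies whose acceptance probability is at most $e^{-nc}$ on $\Lambda$ and tends to one uniformly on a neighborhood of $\rho$. Conversely, such tests imply $C_m\ge c$, even if the convergence holds only at $\rho$.
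\end{lemma}
\begin{IEEEproof}
Take an experiment on $n_0$ copies with $\min_\Lambda I>c'>c$. By compactness and lower semicontinuity there is $\epsilon>0$ such that $\KL(P\|P_\sigma)\ge n_0c'$ whenever $\sigma\in\Lambda$ and $\|P-P_\rho\|_1\le\epsilon$. Repeat the experiment and accept if the empirical law is within $\epsilon$ of $P_\rho$. The method of types and the law of large numbers give the claim. Conversely, a test accepting $\rho$ with probability $a$ and $\sigma$ with probability at most $e^{-nc}$ has
\begin{equation}\label{eq:binary}
\KL(P_\rho\|P_\sigma)\ge anc-\ln2 .
\end{equation}
\end{IEEEproof}

\begin{lemma}[Least-favorable prior]\label{lem:prior}
If $C_m<\infty$, there is a probability measure $\beta$ on $\Lambda$ such that $\int I\,d\beta\le C_m$ for every experiment with memory $m$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal C$ consist of the continuous real functions on $\Lambda$ that lie below some rate function. Concatenating experiments shows that $\mathcal C$ is closed under midpoints. Its uniform closure is therefore convex, and it misses the open convex set $\mathcal O=\{f:\min f>C_m\}$. By Hahn--Banach, some nonzero signed measure $\beta$ satisfies $\int f\,d\beta\le\int f'\,d\beta$ for all $f\in\mathcal C$ and $f'\in\mathcal O$. Since $\mathcal O$ is stable under adding nonnegative functions, $\beta\ge0$. After normalization, $\int f\,d\beta\le C_m$ on $\mathcal C$. Take $f=\min\{I,j\}$ and let $j\to\infty$.
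\end{IEEEproof}

\emph{The memoryless exponent.} Call $(\rho,\Lambda)$ \emph{regular} if $\rho\succ0$ and $\Lambda$ is compact, convex and contains a full-rank state. The measured relative entropy $D_M$ is the supremum of the classical divergence over POVMs, and by \cite{BFT17}
\begin{equation}\label{eq:bft}
D_M(\rho\|\sigma)=\sup_{\omega\succ0}\{\Tr\rho\ln\omega+1-\Tr\sigma\omega\}.
\end{equation}
Let $D\!\ln_\omega$ denote the derivative of the matrix logarithm at $\omega$. If $\sigma=D\!\ln_\omega[\rho]$ is a state, then $\Tr\sigma\omega=1$ and $\omega$ is a critical point of the concave objective in \eqref{eq:bft}. Hence, as observed in \cite{Ng26},
\begin{equation}\label{eq:crit}
D_M\big(\rho\,\|\,D\!\ln_\omega[\rho]\big)=\Tr\rho\ln\omega .
\end{equation}
The following is a dual form of the known single-copy theory \cite{BHLP20,BBH21}. Its optimizer is the matrix analogue of a growth-optimal e-variable \cite{GHK24}.

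\begin{proposition}[One copy at a time]\label{prop:one}
For a regular pair,
\begin{equation}\label{eq:program}
C_1=\max\Big\{\Tr\rho\ln\omega:\ \omega\succ0,\ \max_{\sigma\in\Lambda}\Tr\sigma\omega\le1\Big\}.
\end{equation}
The maximizer $\omega$ is unique, its spectral measurement attains $C_1$, and $\sigma^\star:=D\!\ln_\omega[\rho]$ lies in $\Lambda$.
\end{proposition}
\begin{IEEEproof}
The feasible set is bounded because $\Lambda$ contains a full-rank state. As $\rho\succ0$, the objective is strictly concave and tends to $-\infty$ at singular matrices. So there is a unique maximizer $\omega$. For Hermitian $X$ put $h(X)=\max_\Lambda\Tr\sigma X$. The matrix $(\omega+\eta X)/(1+\eta h(X))$ is feasible for small $\eta>0$, and differentiating at $\eta=0$ gives $\Tr\sigma^\star X\le h(X)$. Since $X$ is arbitrary, $\sigma^\star\in\Lambda$.

By the chain rule and \eqref{eq:crit}, every memoryless experiment has $I(\sigma^\star)\le\Tr\rho\ln\omega$. By the Donsker--Varadhan inequality, the spectral measurement of $\omega$ has $I(\sigma)\ge\Tr\rho\ln\omega-\ln\Tr\sigma\omega\ge\Tr\rho\ln\omega$ on $\Lambda$.
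\end{IEEEproof}

\section{The dichotomy}\label{sec:main}

\begin{theorem}[No memory or unbounded memory]\label{thm:main}
Let $(\rho,\Lambda)$ be regular, let $\omega$ solve \eqref{eq:program}, and put
\begin{equation}\label{eq:orbit}
\sigma_t=\omega^{-(1+it)/2}\rho\,\omega^{-(1-it)/2},\qquad t\in\mathbb R .
\end{equation}
The following are equivalent:
\begin{enumerate}
\item[(a)] $C_1=C_\infty$;
\item[(b)] $C_m=C_\infty$ for some finite $m$;
\item[(c)] $\sigma_t\in\Lambda$ for every $t\in\mathbb R$.
\end{enumerate}
\end{theorem}

The implication (a)$\Rightarrow$(b) is trivial. Its converse is the substance of the theorem and occupies Section~\ref{sec:rigid}.

\begin{IEEEproof}[Proof of (a)$\Leftrightarrow$(c)]
Let $\gamma(t)=\frac\pi2(1+\cosh\pi t)^{-1}$, a probability density on $\mathbb R$. By \cite[Lemma~3.4]{SBT17},
\[
D\!\ln_\omega[X]=\int\gamma(t)\,\omega^{-(1+it)/2}X\omega^{-(1-it)/2}\,dt
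\]
for every $\omega\succ0$. Applied to tensor powers, this gives
\begin{equation}\label{eq:mix}
D\!\ln_{\omega^{\otimes n}}[\rho^{\otimes n}]=\int\gamma(t)\,\sigma_t^{\otimes n}\,dt=:\bar\sigma_n .
\end{equation}
The trace of $\sigma_t$ does not depend on $t$, and $\bar\sigma_1=\sigma^\star$, so each $\sigma_t$ is a state.

Assume (c). The tests of Lemma~\ref{lem:test} for $c<C_\infty$ accept $\bar\sigma_n$ with probability at most $e^{-nc}$. By \eqref{eq:crit}, $D_M(\rho^{\otimes n}\|\bar\sigma_n)=nC_1$, so \eqref{eq:binary} gives $c\le C_1$. This proves (a).

Assume (a), and let $\Lambda_n=\operatorname{conv}\{\sigma^{\otimes n}:\sigma\in\Lambda\}$. For the regular pair $(\rho^{\otimes n},\Lambda_n)$, the program \eqref{eq:program} has value at most $nC_\infty=nC_1$. The matrix $\omega^{\otimes n}$ is feasible and attains this value, so Proposition~\ref{prop:one} gives $\bar\sigma_n\in\Lambda_n$. Every real polynomial $f$ on $\D$ has the form $f(\sigma)=\Tr X\sigma^{\otimes n}$, and therefore $\int\gamma(t)f(\sigma_t)\,dt\le\max_\Lambda f$. By uniform approximation this also holds for $f=\operatorname{dist}(\cdot,\Lambda)$, which proves (c).
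\end{IEEEproof}

\begin{remark}[Convexity cannot be dropped]
On a qubit let $\rho=\one/2$. Let $\Lambda$ consist of all pure states and one full-rank state $\sigma_0$ with $D(\rho\|\sigma_0)>1$. For uniform $\psi$ and any effect $E$ we have $\E\ln\langle\psi|E|\psi\rangle\ge\ln\|E\|-1$, so $C_1\le1$. A single singlet projection has infinite divergence against every pure state, and all other copies can be spent on $\sigma_0$. Hence $C_1<C_2=C_\infty=D(\rho\|\sigma_0)$.
\end{remark}

\section{Bounded memory forces the collapse}\label{sec:rigid}

Throughout this section $(\rho,\Lambda)$ is regular, $m$ is finite and $C_m=C_\infty$. We prove that $C_\infty\le C_1$.

\subsection{Purified copies}

For a $d\times d$ matrix $A$ put $\psi_A=\sum_i|i\rangle\otimes\bar A|i\rangle$, and call the two factors \emph{system} and \emph{environment}. The system marginal is $A^\dagger A$, and $\psi_{Ag}=(g^\dagger\otimes\one)\psi_A$. We describe the environment in complex-conjugate coordinates, so that the system effect $|v\rangle\langle v|$ leaves it in the unnormalized state $Av$. Set
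\[
A_0=\rho^{1/2},\qquad\mathcal K=\{A:A^\dagger A\in\Lambda\}.
\]

\begin{lemma}[Purifications do not help]\label{lem:pur}
There is a probability measure $\beta$ on $\mathcal K$ such that, for every $n$, the outcome laws of every POVM on $\psi_A^{\otimes n}$ satisfy
\begin{equation}\label{eq:prior}
\int\KL(P_{A_0}\|P_A)\,d\beta(A)\le nC_\infty .
\end{equation}
If $p$ is a homogeneous polynomial in the entries of $A$ and $p(A_0)\ne0$, then $p(A)\ne0$ for $\beta$-almost every $A$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:prior}, for \eqref{eq:prior} it suffices to show that the unrestricted exponent of $\psi_{A_0}$ against $\{\psi_A:A\in\mathcal K\}$ is at most $C_\infty$. Take the tests of Lemma~\ref{lem:test} for a rate $c$ below that exponent. Precede each by tomography on $\lceil\sqrt n\rceil$ further copies. Then rotate the remaining environments by the unitary that brings the estimate closest to $\psi_{A_0}$. The new test accepts every purification of $\rho$ with probability tending to one. It accepts each member of $\mathcal K$ with probability at most $e^{-nc}$, because $\mathcal K$ is invariant under these rotations.

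A fixed channel maps $\sigma^{\otimes N}$ to the Haar average of $N$ copies of a purification of $\sigma$ \cite{TWZ25,GML25}. Indeed, let $R$ be the average of $|\psi_U\rangle\langle\psi_U|^{\otimes N}$ over unitaries $U$. It commutes with all $X^{\otimes N}\otimes\one$ and has system marginal $\one$, so $Y\mapsto R^{1/2}(Y\otimes\one)R^{1/2}$ is such a channel. Composing it with the test and applying Lemma~\ref{lem:test} gives $C_\infty\ge c$.

For the last claim, $|p(A)|^2$ is proportional to the probability of a rank-one effect on $\deg p$ purified copies. The corresponding binary measurement has infinite divergence wherever $p(A)=0$. By \eqref{eq:prior}, that set is $\beta$-null.
\end{IEEEproof}

Taking $p=\det$ shows that $\beta$-almost every $A$ is invertible. For such $A$ write
\[
g_A=\rho^{-1/2}A,\qquad w_A=\rho^{1/2}A^{-1}=\rho^{1/2}g_A^{-1}\rho^{-1/2}.
\]

\subsection{Optimal experiments leave no evidence behind}

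Choose a sequence of experiments with memory $m$ such that $\min_\Lambda I\to C_\infty$. By repetition we may assume $n\to\infty$. We omit the index of the sequence. Refine each experiment: split the initial register state into pure states, record individual Kraus operators, and measure the register at the end. This can only increase $I$. The record $x$ then has a rank-one effect $|v_x\rangle\langle v_x|$ on $\mathcal H^{\otimes n}$. Since $\langle v_x|$ is a product of Kraus operators passing through $\mathbb C^m$, the vector $v_x$ has Schmidt rank at most $m$ across each cut between consecutive copies.

Run the experiment on the systems of purified copies. Given $x$, the environment is in a unit vector $\phi_x\propto A_0^{\otimes n}v_x$ under $A_0$, and in a vector proportional to $(w_A^{-1})^{\otimes n}\phi_x$ under $A$. Completeness of the POVM gives
\begin{equation}\label{eq:bary}
\sum_xP_\rho(x)\,|\phi_x\rangle\langle\phi_x|=\rho^{\otimes n}.
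\end{equation}
Now measure each environment with a fixed informationally complete POVM $\{G_y\}$, with $G_y\succ0$, obtaining $y_1,\dots,y_n$. The additional evidence per copy is
\[
\delta(A)=\frac1n\sum_xP_\rho(x)\,\KL\big(P_{A_0}(\cdot|x)\,\big\|\,P_A(\cdot|x)\big).
\]
By the chain rule and \eqref{eq:prior}, the function
\[
\epsilon(A)=I(A^\dagger A)-\min_\Lambda I+\delta(A)\ \ge\ \delta(A)\ \ge\ 0
\]
has $\beta$-integral at most $C_\infty-\min_\Lambda I\to0$. Pass to a subsequence along which $\epsilon(A)\to0$ for all $A$ in a set $\mathcal G$ of invertible matrices with $\beta(\mathcal G)=1$.

\begin{lemma}[First-order condition]\label{lem:foc}
For $A\in\mathcal G$, the matrix $(g_A^\dagger g_A)^{-1}$ is feasible in \eqref{eq:program}.
\end{lemma}
\begin{IEEEproof}
Fix $\tau\in\Lambda$ and put $\sigma=A^\dagger A$. Expand $Y=(A^\dagger)^{-1}\tau A^{-1}-\one$ as $\sum_yc_yG_y$ with real $c_y$. For small $\eta>0$ all $1+\eta c_y$ are positive, and $\sigma'=(1-\eta)\sigma+\eta\tau=A^\dagger(\one+\eta Y)A$ lies in $\Lambda$. We have
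\[
P_{\sigma'}(x)=P_\sigma(x)\;\E_A\Big[\prod_{i\le n}(1+\eta c_{y_i})\,\Big|\,x\Big].
\]
Bound the logarithm of this expectation from below by the Donsker--Varadhan inequality, with the measure $P_{A_0}(\cdot|x)$. Averaging over $x\sim P_\rho$ and using \eqref{eq:bary} gives
\[
I(\sigma')\le I(\sigma)+\delta(A)-\sum_y\Tr(\rho G_y)\ln(1+\eta c_y).
\]
Since $I(\sigma')\ge\min_\Lambda I$, the last sum is at most $\epsilon(A)$, and hence at most $0$. Dividing by $\eta\downarrow0$ yields $\Tr\rho Y\le0$. This says $\Tr\tau(g_A^\dagger g_A)^{-1}\le1$.
\end{IEEEproof}

\subsection{From bounded Schmidt rank to a symmetry}

A \emph{chain state} $\Phi$ is a consistent sequence of states $\Phi_k$ on $\mathcal H^{\otimes k}$, $k\ge1$. Chain states form a compact metrizable space. Let $W$ be the Zariski closure in $GL_d(\mathbb C)$ of the cone $\mathbb C^\times\{w_A:A\in\mathcal G\}$.

\begin{lemma}[The local limit]\label{lem:limit}
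There is a random chain state $\Phi$ whose law is invariant under deleting the first site, such that $\E\Phi_k=\rho^{\otimes k}$ and, almost surely, for all $k$,
\begin{equation}\label{eq:span}
\dim\operatorname{span}\{w^{\otimes k}u:\ w\in W,\ u\in\supp\Phi_k\}\le m^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Draw $x\sim P_\rho$ and, independently, $i$ uniform in $\{0,\dots,n-1\}$. Extend $\phi_x$ by copies of $\rho$ and delete its first $i$ sites, obtaining a chain state $\Phi^{(n)}$. Let $\Phi$ be a limit in law along a further subsequence. Deleting one more site changes the law of $\Phi^{(n)}$ by at most $1/n$ in total variation. Together with \eqref{eq:bary}, this gives the first two properties.

Fix $k$ and $A\in\mathcal G$, and ignore the event $i>n-k$, whose probability tends to zero. Let $S=\supp\Phi_k^{(n)}$. The window $i+1,\dots,i+k$ is bounded by two cuts, so $\dim S\le m^2$. Let $\alpha$ and $\alpha'$ be the states of this window given $x,y_1,\dots,y_i$, under $A_0$ and under $A$ respectively. All expectations below are under $A_0$.

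Each site lies in at most $k$ windows. By the chain rule, the expected divergence between the $G^{\otimes k}$-statistics of $\alpha$ and $\alpha'$ is therefore at most $k\delta(A)$. Pinsker's inequality and informational completeness give $\E\|\alpha-\alpha'\|_1\to0$.

The state $\alpha'$ is supported in $(w_A^{-1})^{\otimes k}S$. Let $Q$ project onto the orthogonal complement of that space. It depends only on $(x,i)$, and $\E[\alpha|x,i]=\Phi_k^{(n)}$. Hence
\[
\E\Tr Q\Phi_k^{(n)}=\E\Tr Q(\alpha-\alpha')\to0 .
\]
So $w_A^{\otimes k}\Phi_k^{(n)}(w_A^\dagger)^{\otimes k}$ is, in mean, within $o(1)$ of a matrix supported in $S$. The space $S$ does not depend on $A$. For any $A_1,\dots,A_J\in\mathcal G$, the matrix
\[
\sum_{j\le J}w_{A_j}^{\otimes k}\,\Phi_k^{(n)}\,(w_{A_j}^\dagger)^{\otimes k}
\]
is thus at mean distance $o(1)$ from the matrices of rank at most $m^2$. This distance is a bounded continuous function of the chain state, so it vanishes almost surely for $\Phi$.

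This proves \eqref{eq:span} with $w$ restricted to a countable dense subset of $\{w_A:A\in\mathcal G\}$. The set of all $w$ for which $w^{\otimes k}$ maps $\supp\Phi_k$ into the resulting span is a Zariski-closed cone, so it contains $W$.
\end{IEEEproof}

Let $\Gamma$ be the group of all $w\in GL_d(\mathbb C)$ such that, for every $\ell$, the operator $w^{\otimes\ell}$ almost surely preserves $\supp\Phi_\ell$. For each $\ell$, the operators that almost surely preserve $\supp\Phi_\ell$ form a finite-dimensional linear space. Hence $\Gamma$ is Zariski closed, and one null set serves for all its elements. Write $\Gamma^0$ for its identity component.

The bound \eqref{eq:span} allows isolated matrices that move $\supp\Phi_k$. The next lemma shows that it allows no curve through $\one$ that does so, and that $\beta$ lives on such curves.

\begin{lemma}[Exact symmetry]\label{lem:sym}
For $\beta$-almost every $A$, we have $w_A\in\Gamma^0$.
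\end{lemma}
\begin{IEEEproof}
The variety $W$ has finitely many irreducible components, and each is a cone. Suppose a component $Z$ misses $\one$. Then $\{A:w_A\in Z\}$ is a Zariski-closed cone in $GL_d(\mathbb C)$ that misses $A_0$. Some homogeneous polynomial vanishes on it but not at $A_0$, so it is $\beta$-null by Lemma~\ref{lem:pur}.

It remains to show that each component $Z\ni\one$ lies in $\Gamma$; being irreducible, it then lies in $\Gamma^0$. Any two points of an irreducible variety lie on an irreducible curve in it \cite[\S6]{Mumford}. A local branch of such a curve is Zariski dense in the curve. So it suffices to prove that every holomorphic germ $z\mapsto w(z)\in W$ with $w(0)=\one$ takes values in $\Gamma$.

Fix $\ell$ and cut the chain into consecutive blocks of $\ell$ sites. Let $\Pi_j$ project onto the support of the marginal of $\Phi$ on block $j$. The function $(\one-\Pi_j)w(z)^{\otimes\ell}\Pi_j$ vanishes at $z=0$. If it vanishes identically, set $B_j=0$. Otherwise write
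\[
(\one-\Pi_j)\,w(z)^{\otimes\ell}\,\Pi_j=z^{a_j}B_j+O(z^{a_j+1}),
\]
with $a_j\ge1$ and $B_j\ne0$. Let $R_j\preceq\Pi_j$ project onto $(\ker B_j)^\perp$. The $R_j$ act on different blocks, so they commute.

Suppose that $\prod_{j\in J}R_j$ has positive expectation in $\Phi$ for some set $J$ of $m^2$ blocks. Choose a multiple $k$ of $\ell$ covering these blocks, and $u\in\supp\Phi_k$ with $\prod_{j\in J}R_ju\ne0$. Since $\Pi_ju=u$, for every $J'\subseteq J$ we have
\[
\prod_{j\in J'}(\one-\Pi_j)\,w(z)^{\otimes k}u
=z^{\sum_{j\in J'}a_j}\Big(\prod_{j\in J'}B_ju+O(z)\Big),
\]
and the leading vector is nonzero. Let $J'$ grow from $\emptyset$ to $J$ one element at a time. We obtain $m^2+1$ linear functionals of $w(z)^{\otimes k}u$ with distinct orders of vanishing at $z=0$. These functions of $z$ are linearly independent, which contradicts \eqref{eq:span}.

Thus a joint measurement of the $R_j$ in the state $\Phi$ never returns $m^2$ positive answers, and $\sum_j\Phi(R_j)\le m^2$ almost surely. By shift invariance $\E\,\Phi(R_j)$ does not depend on $j$, so it is zero. As $R_1\preceq\Pi_1$, this forces $R_1=0$ almost surely. Hence $w(z)^{\otimes\ell}$ preserves $\supp\Phi_\ell$ for all small $z$.
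\end{IEEEproof}

\begin{lemma}[The symmetry is classical]\label{lem:torus}
There are nonzero orthogonal projectors $P_a$, summing to $\one$, such that every element of $\Gamma'=\rho^{-1/2}\Gamma^0\rho^{1/2}$ has the form $\sum_ag_aP_a$ with $g_a\in\mathbb C$.
\end{lemma}
\begin{IEEEproof}
Put $X_\ell=(\rho^{-1/2})^{\otimes\ell}\Phi_\ell(\rho^{-1/2})^{\otimes\ell}$. Then $\E X_\ell=\one$. Almost surely, $\supp X_\ell$ is $\Gamma'$-invariant and has dimension at most $m^2$.

Suppose $e^B\in\Gamma'$ with $B\ne0$ nilpotent. Take $\ell=m^2$ and let $B^{(\ell)}$ be the sum of the copies of $B$ acting on the $\ell$ sites. It is nilpotent and is a polynomial in $(e^B)^{\otimes\ell}$, so its $\ell$-th power annihilates $\supp X_\ell$. Taking expectations gives $(B^{(\ell)})^\ell=0$. But if $B\xi\ne0=B^2\xi$, then
\[
(B^{(\ell)})^\ell\xi^{\otimes\ell}=\ell!\,(B\xi)^{\otimes\ell}\ne0 .
\]
So $\Gamma'$ has no nontrivial unipotent element. A connected linear algebraic group with this property is a torus \cite[\S11]{Borel}.

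Let $\mathbb T$ be the maximal compact subgroup of $\Gamma'$. It is connected and Zariski dense in $\Gamma'$. Let $e_\chi$ be its weight idempotents on $\mathcal H^{\otimes\ell}$, which are not yet known to be Hermitian. At most $m^2$ of them are nonzero on $\supp X_\ell$, so Cauchy--Schwarz gives
\[
X_\ell\preceq m^2\sum_\chi e_\chi X_\ell e_\chi^\dagger
=m^2\int_{\mathbb T}t^{\otimes\ell}X_\ell(t^\dagger)^{\otimes\ell}\,dt .
\]
Taking expectations, $\one\preceq m^2\int(tt^\dagger)^{\otimes\ell}dt$ for every $\ell$.

Take any nonzero orbit of $\{t^\dagger:t\in\mathbb T\}$ in $\mathcal H$, and scale it so that a vector $\xi$ of largest norm in it is a unit vector. Then $\|t^\dagger\xi\|\le1$, while $\int\|t^\dagger\xi\|^{2\ell}dt\ge m^{-2}$ for all $\ell$. Hence $\|t^\dagger\xi\|=1$ on a set of positive Haar measure, and everywhere by analyticity. Every orbit therefore has constant norm, so $\mathbb T$ consists of commuting unitaries. Their joint eigenprojectors are the $P_a$.
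\end{IEEEproof}

\subsection{Conclusion}

\begin{IEEEproof}[Proof of (b)$\Rightarrow$(a) in Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:sym} and~\ref{lem:torus}, $\beta$-almost every $A$ equals $\rho^{1/2}g$ with $g=\sum_ag_aP_a$. Put $p_a=\Tr\rho P_a$ and $q_a=|g_a|^2p_a$. Then $q$ is the law of the measurement $\{P_a\}$ in the state $A^\dagger A=g^\dagger\rho g$. By Lemma~\ref{lem:foc} and Proposition~\ref{prop:one},
\begin{equation}\label{eq:classical}
\KL(p\|q)=\Tr\rho\ln(g^\dagger g)^{-1}\le C_1 .
\end{equation}

Since $\rho\succ0$, for some $\eta\in(0,1)$ we can write $\rho=(1-\eta)\rho'+\eta\sum_aP_a\rho P_a$ with $\rho'$ a state. Then $\Tr\rho'P_a=p_a$, and
\begin{equation}\label{eq:split}
g^\dagger\rho g=(1-\eta)\,g^\dagger\rho'g+\eta\sum_aq_a\frac{P_a\rho P_a}{p_a}.
\end{equation}
The vectors $(P_a\otimes\one)\psi_{\sqrt\rho}$ are orthogonal with squared norms $p_a$, and so are the vectors $(P_a\otimes\one)\psi_{\sqrt{\rho'}}$. A unitary maps the first family to the second. Followed by the partial trace, it is a channel that does not depend on $g$ and takes $\psi_A$ to $g^\dagger\rho'g$.

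By \eqref{eq:split}, a copy of $A^\dagger A$ can therefore be simulated after a coin toss. With probability $1-\eta$ we use one copy of $\psi_A$, and otherwise one classical sample from $q$. The same simulation works at $A_0$, where $q=p$.

Feed $n$ simulated copies to an arbitrary experiment, and reveal the coins and the classical samples. This can only increase the divergence. The samples contribute $\eta n\KL(p\|q)$. Given the revealed data, what remains is a POVM on purified copies, whose expected number is $(1-\eta)n$. By the chain rule, \eqref{eq:prior} and \eqref{eq:classical},
\[
\min_\Lambda I\le\int I(A^\dagger A)\,d\beta(A)\le\eta C_1+(1-\eta)C_\infty .
\]
Taking the supremum over experiments gives $C_\infty\le\eta C_1+(1-\eta)C_\infty$. Since $C_\infty<\infty$, it follows that $C_\infty\le C_1$.
\end{IEEEproof}

\section{Matching regret bounds at every memory size}\label{sec:regret}

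Let $\Lambda(s)=\{\sigma:r(\sigma)\ge s\}$ and $C_m(k)=C_m(\rho_k,\Lambda(\mu^\star))$. For $s<r_{\max}$ the set $\Lambda(s)$ is convex and contains a full-rank state, so the exponents are finite. They are positive for $s>\mu_k$, by informationally complete measurement.

They are also continuous in $s<r_{\max}$. Let $s'<s$, let $r(\tau)=r_{\max}$, and put $\eta=(s-s')/(r_{\max}-s')$. The map $\sigma\mapsto(1-\eta)\sigma+\eta\tau$ sends $\Lambda(s')$ into $\Lambda(s)$, and the image dominates $(1-\eta)\sigma$. Hence
\begin{equation}\label{eq:cont}
0\le C_m(\rho,\Lambda(s))-C_m(\rho,\Lambda(s'))\le-\ln(1-\eta).
\end{equation}

\begin{theorem}[Optimal regret with memory $m$]\label{thm:regret}
Let $m\in\{1,2,\dots,\infty\}$. On every nondegenerate instance, every consistent policy in $\Pi_m$ satisfies
\[
\liminf_{T\to\infty}\frac{\E N_k(T)}{\ln T}\ge\frac1{C_m(k)}\qquad(k\ne k^\star).
\]
One consistent policy in $\Pi_m$ attains these bounds, as limits, on all nondegenerate instances. The optimal regret coefficient is thus $\sum_{k\ne k^\star}\Delta_k/C_m(k)$.
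\end{theorem}

\begin{IEEEproof}[Proof of the converse]
Fix $s\in(\mu^\star,r_{\max})$, and let $\beta$ be the prior of Lemma~\ref{lem:prior} for $(\rho_k,\Lambda(s))$. Let $L_T(\sigma)$ be the divergence between the laws of the $T$-round record under the given instance and under the instance with $\rho_k$ replaced by $\sigma$.

An experiment with memory $m$ can run the policy for $T$ rounds, preparing the other arms' copies itself. Charge each run $N_k(T)+1$ copies. With a budget of $n$ copies, start new independent runs as long as at least $T+1$ copies remain. If $J$ runs are made, the chain rule gives $nI(\sigma)=\E[J]\,L_T(\sigma)$. Wald's identity gives $\E[J]\,(\E N_k(T)+1)\ge n-T$. Letting $n\to\infty$,
\[
\int L_T\,d\beta\le\big(\E N_k(T)+1\big)\,C_m(\rho_k,\Lambda(s)).
\]
For each $\sigma\in\Lambda(s)$, consistency and data processing with the event $\{N_k(T)\le T/2\}$ give $\liminf_TL_T(\sigma)/\ln T\ge1$, as in \cite{GMS19}. Apply Fatou's lemma, and let $s\downarrow\mu^\star$ using \eqref{eq:cont}.
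\end{IEEEproof}

\emph{The policy.} A \emph{certificate of level $s$} is a test with memory $m$ on $n$ copies, together with a number $b\ge0$, whose acceptance probability satisfies $a(\sigma)\le e^{-b}$ on $\Lambda(s)$. A run scores $b-\ln2$ on acceptance and $-\ln2$ on rejection, so $\E_\sigma e^{\mathrm{score}}\le1$ on $\Lambda(s)$. The \emph{yield} of the certificate at $\rho$ is $(b\,a(\rho)-\ln2)/n$.

Let $\epsilon_j\downarrow0$ be the modulus of continuity of $r$ at distance $2j^{-1/8}$. In epoch $j$, a \emph{ball} is the set of states within $j^{-1/8}$ of a single-copy tomographic estimate. Epoch $j=1,2,\dots$ has four steps.
\begin{enumerate}
\item Bring the tomographic sample of every arm $k$ up to size $\lceil\sqrt j\rceil$, giving a ball $\mathcal B_k$. The arm with the best estimated reward is the \emph{leader}.
\item Form a ball from $j^2$ fresh copies of the leader, and let $s_j$ be the minimum of $r$ on it.
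\item For each other arm $k$, consider certificates of level $s_j-\epsilon_j$ with $n,b\le\sqrt j$. Choose one whose worst yield on $\mathcal B_k$ is within $1/j$ of the best possible. Run it until the arm is cleared, but at most $j^2$ times. The arm is \emph{cleared} if, for some $i\le j$, its scores since the start of epoch $i$ sum to at least $\ln(j^32^j)$. In this sum, runs of level above $s_j$ count as rejections.
\item If all other arms are cleared, pull the leader $2^j$ times.
\end{enumerate}

\begin{IEEEproof}[Proof of achievability]
For $k\ne k^\star$ fix $0<c_k<\sup_{s<\mu^\star}C_m(\rho_k,\Lambda(s))$. By Lemma~\ref{lem:test}, some certificate of level below $\mu^\star$ has yield above $c_k$ at $\rho_k$. Its yield is continuous, and it is also a certificate at every higher level.

Call epoch $j$ \emph{good} if $j\ge j_0$ and all its balls contain the true states. Choose $j_0$ so large that in every good epoch the leader is $k^\star$, we have $\mu^\star-\epsilon_j\le s_j\le\mu^\star$, and the certificate chosen for arm $k$ has yield at least $c_k$ at $\rho_k$. By Hoeffding's inequality, an epoch $j\ge j_0$ fails to be good with probability $e^{-\Omega(j^{1/4})}$. Steps 1--3 use polynomially many pulls, so over all epochs that are not good they cost $O(1)$ in expectation.

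Step 4 pulls a suboptimal leader only if $s_j>\mu^\star$, or if $k^\star$ is cleared while $s_j\le\mu^\star$. The first event has probability $e^{-\Omega(j^{7/4})}$. For the second, count every run on $k^\star$ of level above $\mu^\star$ as a rejection. The exponentiated sum of scores from each starting epoch is then a supermartingale. Ville's inequality bounds the probability by $j\cdot j^{-3}2^{-j}$. So Step 4 costs $O(1)$ in expectation.

Let $J=\lceil\log_2T\rceil$. Let $Z$ be the total score, and $N'$ the number of copies, of the runs on arm $k$ in good epochs up to $J$. Goodness is decided before Step 3, so $\E Z\ge c_k\E N'$. The number $Y$ of runs on arm $k$ in epochs that are not good has $\E Y=O(1)$. A level used in a good epoch $j$ is at most $\mu^\star-\epsilon_j$, so the run counts fully in every later good epoch. Since a run starts only when the arm is not cleared,
\[
Z\le\ln(J^32^J)+\sqrt J+Y\ln2 .
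\]
Hence $\E N'\le(1+o(1))\ln T/c_k$. Step 1 adds $O(\sqrt J)$ pulls.

Finally, an epoch $j+1>J$ starts by time $T$ only if epoch $j$ skipped Step 4. In a good epoch the scores on arm $k$ are independent, with mean at least $c_k$ and range at most $\sqrt j$. By Hoeffding's inequality, $j^2$ runs fail to clear the arm with probability $e^{-\Omega(j)}$. So the later epochs cost $O(1)$ in expectation.

Thus $\limsup_T\E N_k(T)/\ln T\le1/c_k$ on every instance, and the policy is consistent. On nondegenerate instances, \eqref{eq:cont} lets $c_k$ increase to $C_m(k)$.
\end{IEEEproof}

\begin{corollary}[The dichotomy for regret]\label{cor:bandit}
Let $k$ be a full-rank suboptimal arm of a nondegenerate instance, and form the orbit \eqref{eq:orbit} for $(\rho_k,\Lambda(\mu^\star))$. If $r(\sigma_t)\ge\mu^\star$ for all $t$, a memoryless policy explores arm $k$ at the optimal rate among all consistent policies. Otherwise, for each finite $m$, every consistent policy in $\Pi_m$ exceeds that rate by a factor of at least $C_\infty(k)/C_m(k)>1$.
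\end{corollary}

\begin{remark}[Any unbounded register suffices]
Suppose the register may have dimension $m(t)\uparrow\infty$ at time $t$, however slow the growth. In epoch $j$, use certificates with memory $m(j)$. Every fixed certificate is eventually allowed, so the proof above attains $1/C_\infty(k)$.
\end{remark}

\section{Instantiations}\label{sec:ex}

In the bandit examples the instance is nondegenerate, $\rho\succ0$ is a suboptimal arm, and $\Lambda=\Lambda(\mu^\star)$. The state $\sigma^\star\succ0$ maximizes $\Tr\sigma\omega$ over $\Lambda$. Also, $\omega$ is not a multiple of $\one$, since otherwise $\sigma^\star=\rho\notin\Lambda$.

\emph{Affine rewards.} If $r(\sigma)=\Tr\sigma F$, the maximality of $\sigma^\star$ makes $\omega$ a combination of $\one$ and $F$. Then $r(\sigma_t)$ is constant in $t$ and equals $r(\sigma^\star)$, so (c) holds. For full-rank arms, the bracket in \cite[Open Problem~1]{Ng26} thus closes at its single-copy end. Curvature reverses this conclusion.

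\begin{corollary}[Strictly concave rewards]\label{cor:strict}
Let $r$ be strictly concave. If $[\rho,\omega]=0$, then $C_1=C_\infty=\Dinf$. Otherwise $C_1<C_d$, and $C_m<C_\infty$ for every finite $m$: storing one copy already helps, and no finite register is enough.
\end{corollary}
\begin{IEEEproof}
If $[\rho,\omega]=0$, then $\sigma^\star=\rho\omega^{-1}$ and $D(\rho\|\sigma^\star)=C_1$. This gives the first claim.

Next, $\sigma^\star$ is the only point of $\Lambda$ with $\Tr\sigma\omega=1$. Its midpoint with another such point would have full rank and reward above $\mu^\star$. It would then be an interior maximizer of the nonconstant affine function $\Tr\sigma\omega$, which is impossible.

Suppose $C_d=C_1$. Memory $d$ permits all two-copy measurements, so the proof of (a)$\Rightarrow$(c) with $n=2$ gives $\bar\sigma_2=\int\sigma^{\otimes2}d\nu$ for a probability measure $\nu$ on $\Lambda$. Pairing with $\omega\otimes\one$ shows that $\nu$ is the point mass at $\sigma^\star$. By \eqref{eq:mix}, $\sigma_t$ then has zero variance under $\gamma$. So it is constant, and $[\rho,\omega]=0$. Theorem~\ref{thm:main} completes the proof.
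\end{IEEEproof}

\emph{Likelihoods and free energies.} Corollary~\ref{cor:strict} covers $r(\sigma)=\sum_jf_j\ln\Tr\sigma E_j$ whenever $f_j>0$ and the effects $E_j\succ0$ span the Hermitian matrices. It also covers
\[
r(\sigma)=\Tr\sigma F-\theta\Tr\sigma\ln\sigma,\qquad\theta>0 .
\]
For this reward, $[\rho,\omega]=0$ if and only if $[\rho,F]=0$. Indeed, $\omega=a\one-b(F-\theta\ln\sigma^\star)$ with $b>0$, by the maximality of $\sigma^\star$. If $\rho$ commutes with $\omega$, it commutes with $\sigma^\star=\rho\omega^{-1}$ and hence with $F$. Conversely, if $[\rho,F]=0$, conjugation by $\rho^{it}$ preserves \eqref{eq:program} and so fixes its unique optimizer. An arm that does not commute with $F$ therefore needs no memory at $\theta=0$, and unbounded memory at every $\theta>0$.

\emph{Quantum Stein's lemma.} Let $\Lambda=\{\sigma\}$ with $\rho,\sigma\succ0$. Then $C_\infty=D(\rho\|\sigma)$ \cite{HP91,ON00}, and (c) forces $[\rho,\sigma]=0$. For non-commuting states, no adaptive protocol with a bounded quantum register attains the Stein exponent.

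\emph{A sharp threshold on a qubit.} Take the two arms of \cite{Ng26}, with Bloch vectors $(0.9,0,0)$ and $(0,0,0.9)$. Use the reward
\[
r=\min\{b_z,\ 0.9+\kappa-|b_y|\},\qquad\kappa>0,
\]
so that $\Lambda=\{b_z\ge0.9,\ |b_y|\le\kappa\}$. The matrix $\omega=\operatorname{diag}(10/19,10)$ is feasible in \eqref{eq:program}. The state $D\!\ln_\omega[\rho]$ has $b_y=0$ and $b_z=0.9$, so it lies in $\Lambda$, and $\omega$ is optimal by \eqref{eq:crit}. Thus $C_1=\frac12\ln\frac{100}{19}$ for every $\kappa$. The orbit \eqref{eq:orbit} is the circle of radius $0.9\sqrt{0.19}\approx0.392$ in the plane $b_z=0.9$. Memory is useless for $\kappa\ge0.9\sqrt{0.19}$, and must be unbounded below that value. The constraint that triggers the change has no effect on the single-copy exponent.

\section{Discussion}\label{sec:disc}

For full-rank arms and concave rewards, Theorems~\ref{thm:main} and~\ref{thm:regret} reduce the question of the introduction to a one-copy computation. Solve \eqref{eq:program} and evaluate the reward along the orbit \eqref{eq:orbit}. If it never drops below $\mu^\star$, measure each copy on arrival. If it does, every finite register is strictly outperformed by a larger one. Theorem~\ref{thm:main} is not specific to bandits. It applies to testing against any convex family of i.i.d.\ sources with a full-rank member, such as the separable states.

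Approximate optimality is cheap, by known results. Apply Proposition~\ref{prop:one} to $(\rho^{\otimes n},\Lambda_n)$. By uniqueness, its optimizers $\omega_n$ and $\sigma_n^\star$ are permutation invariant. For convex $\Lambda$, the Stein exponent is unchanged when the alternative may vary from copy to copy \cite[Corollary~4]{Lami25}, so $nC_\infty\le D(\rho^{\otimes n}\|\sigma_n^\star)$. For permutation-invariant states, $D$ exceeds $D_M$ by $O(\ln n)$ \cite{BBH21}. The sequential Schur transform \cite{BCH06} measures $\omega_n$ with a register of dimension at most $(n+1)^{d(d-1)/2}$. Hence
\[
C_\infty-C_m=O\big(m^{-2/(d^2-d)}\ln m\big),
\]
and $O(\ln(1/\epsilon))$ qubits come within $\epsilon$ of the optimum.

\begin{openproblem}\label{op}
When (c) fails, is $C_\infty-C_m$ bounded below by an inverse power of $m$? Our compactness argument gives only strict positivity. Does the equivalence of (a) and (b) extend to singular $\rho$? Full rank enters our proof through the invertibility of $A_0$ and through the splitting \eqref{eq:split}.
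\end{openproblem}

\end{document}
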